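# Grokking, Anti-Grokking and Tempered Overfitting in ReLU Networks for XOR Cluster Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer ReLU networks trained by gradient descent (GD) on noisily labeled XOR clusters are known to reach a state of benign overfitting. That guarantee uses large steps and ends after $\sqrt n$ of them, where $n$ is the sample size. Under the same conditions on dimension and signal strength, we compute the learning curve of small-step GD up to infinite time and show that the benign state can be temporary.

The network fits every label and stays at chance for at least $n$ times as long as the fit took. It then groks abruptly at an explicit time. At a second explicit time it learns the clusters formed by the *flipped* labels, and this can destroy generalization for good. For XOR, the limiting test error is $0$, $1/2$ or $1$, each with an explicit positive probability, at every noise rate in $(0,1/2)$. Fluctuations of order $\sqrt n$ in the cluster sizes decide the outcome. A larger initialization delays grokking exponentially and makes the collapse less likely. No regularization is used, and the training error is zero during both transitions.

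## 1 Introduction

A network that has fitted its training set can keep changing for a long time. Three notions describe what may happen to its test error.

- **Grokking:** the error stays at chance long after the fit, then falls to nearly zero [Pow+22].
- **Anti-grokking:** with further training on the same data, a network that has grokked loses its test accuracy while keeping its training accuracy [PM26].
- **Tempered overfitting:** the final interpolant of noisy labels is neither near-optimal (benign) nor useless (catastrophic), and its error is governed by the noise level [Mal+22].

Xu, Wang, Frei, Vardi and Hu [Xu+23] found a nonlinear problem on which such behavior can be studied rigorously: XOR clusters with flipped labels. They proved that a two-layer ReLU network overfits catastrophically after one large GD step, and benignly between steps $Cn^{0.01}$ and $\sqrt n$. They asked what happens as training continues forever. Their experiments also show grokking with small steps, which their theorem does not cover. As [XVS26] points out, the theorem does not show that poor generalization lasts beyond the first step.

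We solve the small-step dynamics of this model for every noise rate $\eta\in(0,1/2)$.

1. **Sharp grokking.** The test error falls from $1/2$ to $0$ at an explicit time $T_{\rm grok}$, up to a factor $1+o(1)$. The training error is zero from time $T_{\rm grok}/n$ on.
2. **Anti-grokking.** Overfitting stays benign until an explicit time $T_{\rm noise}$. After that, entire clusters become misclassified with probability bounded away from zero.
3. **An exact law at infinite time.** The limiting error is a rescaled binomial variable. For small initialization and small $\eta$, its mean is $(4-\frac{16}{3}\log 2)\eta+O(\eta^2)\approx0.30\,\eta$. Overfitting is thus tempered on average.

The mean test error therefore passes from catastrophic to benign to tempered during training. We know of no earlier proof that a ReLU network groks and then loses generalization under unregularized GD on a fixed sample.

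Both transitions have the same cause. A neuron effectively sees only the points whose label equals the sign of its output weight. If it fires on more of these points in one cluster than in the opposite cluster, it tilts toward the first cluster and recruits further points there. This feedback amplifies an initial fluctuation of relative size $n^{-1/2}$, at a rate proportional to the number of points involved. Clean points complete the process first, which is grokking. Flipped points have the same geometry, so they later take the neurons of the wrong sign through the same transition.

### 1.1 Additional Related Work

**Benign and tempered overfitting.** Following work on linear models [BLLT20, CL21], benign overfitting was proved for two-layer networks in [FCB22a, CCBG22, KCCG23]. We borrow the loss-ratio bound of [CL21, FCB22a] and the expansion of the weights over training points of [CCBG22]. Tempered overfitting was proved for univariate ReLU interpolants selected by margin or norm conditions [KYS23, JVS23]. In [Han+25], generalization degrades while the noisy labels are being fitted. Here they are fitted before any generalization occurs.

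**Grokking.** Several theories attribute the delay to weight decay [Lyu+23, BPD25]. Quantitative delays are proved for ridge regression in [XVS26], and for a bilinear model with or without weight decay in [GD26]. Both models are linear in their input features. Anti-grokking is documented experimentally in [PM26]. It differs from the "ungrokking" of [Var+23], where the training set is made smaller.

**Feature learning for XOR distributions.** Guarantees without interpolation use early stopping [FCB22b] or fresh samples [Gla24, BI26]. For convolutional networks with a separate signal patch, [MZC23] finds the signal threshold for benign overfitting. Our comparison of margins with a scalar equation is related to their virtual sequences. Near-maximum-margin networks can fail on high-dimensional XOR data [GWWM22]. Random limits also appear for online SGD at fixed width [BGJ22]. In our setting the randomness comes from the sample and persists as the width diverges. The persistence of activations in Lemma 4.3(i) was proved over a finite horizon in [Xu+23].

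## 2 Preliminaries

### 2.1 Notation

We write $\phi(z)=z_+=\max\{z,0\}$, $\mathbb I(\cdot)$ for an indicator, $\Phi$ for the standard normal distribution function, and $\mathrm{Bin}$ for the binomial law. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\Rightarrow$ is convergence in distribution. Superscripts $t,r,0$ denote time.

Limits are taken as $n\to\infty$. Positive constants $c,C$ may change between lines. The symbols $O,o,\asymp$ are uniform over samples, neurons and the stated range of times.

### 2.2 Data Generation Setting

Let $\mu_1,\dots,\mu_K\in\mathbb R^p$ be orthogonal vectors of common norm $\|\mu\|$, with labels $\tilde y_1,\dots,\tilde y_K\in\{\pm1\}$.

**Definition 2.1.** To sample from $P_{\rm clean}$, draw $(k,u)$ uniformly from $[K]\times\{\pm1\}$ and output $x\sim N(u\mu_k,I_p)$ with label $\tilde y_k$. The training set $(x_i,y_i)_{i\le n}$ consists of independent such samples, with each label flipped independently with probability $\eta$.

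The XOR cluster distribution of [Xu+23] is the case $K=2$, $\tilde y_1=1$, $\tilde y_2=-1$. We denote the cluster mean of $x_i$ by $\bar x_i=u_i\mu_{k_i}$.

A *group* is a pair $(k,y)\in[K]\times\{\pm1\}$. Its *weight* $\theta$ is $1-\eta$ if $y=\tilde y_k$ (a clean group) and $\eta$ otherwise (a flipped group). Its two halves and its *imbalance* are
$$S_{k,y,u}=\{i:\bar x_i=u\mu_k,\ y_i=y\},\qquad Z_{k,y}=\frac{|S_{k,y,+}|-|S_{k,y,-}|}{\sqrt{\theta n/K}}.$$
Put $Z_k=Z_{k,\tilde y_k}$ and $Z_k'=Z_{k,-\tilde y_k}$. By the central limit theorem, these $2K$ variables converge to independent standard normals.

### 2.3 Neural Network, Loss Function, and Training Procedure

The model and algorithm are those of [Xu+23]. The network is $f(x;W)=\sum_{j=1}^m a_j\phi(\langle w_j,x\rangle)$. The output weights $a_j=s_j/\sqrt m$ have independent uniform signs $s_j$ and are not trained. The vectors $w_j^0\sim N(0,\omega^2I_p)$ are independent, with $\omega>0$.

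We run GD with step size $\alpha>0$ on $\widehat L(W)=\frac1n\sum_i\log(1+e^{-y_if(x_i;W)})$:
$$w_j^{t+1}=w_j^t+\frac{\alpha a_j}{n}\sum_{i=1}^n g_i^t\,\mathbb I(\langle w_j^t,x_i\rangle>0)\,y_ix_i. \tag{1}$$
Here $g_i^t=g(y_if(x_i;W^t))$ and $g(z)=1/(1+e^z)$. The test error is
$$\mathrm{Err}(t)=\mathbb P_{(x,y)\sim P_{\rm clean}}\big(yf(x;W^t)\le0\big).$$

## 3 Main Results

We measure the step size and the initialization scale by
$$h=\frac{\alpha p}{n},\qquad \chi=\frac{K\sqrt{2\pi}}4\cdot\frac{\omega\sqrt m\,p^{3/2}\log n}{n\|\mu\|^2}.$$
Our assumptions are as follows.

- **(A1)** $\|\mu\|^2\ge n^{0.51}\sqrt p$.
- **(A2)** $p\ge n^2\|\mu\|^2$.
- **(A3)** $K$ and $\eta\in(0,1/2)$ are fixed.
- **(A4)** $\alpha\le\omega\sqrt{mp}/(n\|\mu\|^2)$.
- **(A5)** $\chi\to\chi_0\in[0,\infty)$.
- **(A6)** $n^{1.02}\le m\le n^{C_0}$ for a fixed $C_0$.

Assumptions (A1) and (A2) are the data conditions of [Xu+23]. Assumption (A3) drops their requirement that $\eta$ be small. Assumption (A4) covers every sufficiently small step size, whereas their first step overwhelms the initialization. Assumption (A5) allows all of their initialization scales and larger ones. Assumption (A6) asks for a wider network than theirs.

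Let $F(z)=z+e^z-1$. For $\theta\in\{1-\eta,\eta\}$ define
$$T_\theta=\frac4hF\Big(\frac\chi\theta\Big),\qquad q_\theta(z)=\Phi\Big(\frac{2z}{1+e^{\chi/\theta}}\Big),\qquad \psi(q)=\frac{q(1-q)}{(1+q)(2-q)}.$$
Set $T_{\rm grok}=T_{1-\eta}$ and $T_{\rm noise}=T_\eta$. By convexity of $F$, $T_{\rm noise}/T_{\rm grok}\ge(1-\eta)/\eta$.

Call the pair of clusters $\pm\mu_k$ *lost* if
$$(1-\eta)\,\psi\big(q_{1-\eta}(Z_k)\big)<\eta\,\psi\big(q_\eta(Z_k')\big). \tag{2}$$
Let $E_n$ be the fraction of lost pairs. It depends on the sample only through the counts $|S_{k,y,u}|$. Let $\Pi(\eta,\chi)$ be the probability of (2) when $Z_k,Z_k'$ are independent standard normals.

**Theorem 3.1.** *Assume (A1)–(A6) and fix $\tau\in(0,1/2)$.*

**(a) Overfitting.** *With probability $1-o(1)$, we have $y_if(x_i;W^t)>0$ for all $i$ and all $t\ge T_{\rm grok}/n$, and $\widehat L(W^t)\to0$ as $t\to\infty$.*

**(b) Plateau.** *In probability, $\mathrm{Err}(t)\to1/2$ uniformly over $\tau T_{\rm grok}\le t\le(1-\tau)T_{\rm grok}$.*

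**(c) Grokking.** *In probability, $\mathrm{Err}(t)\to0$ uniformly over $(1+\tau)T_{\rm grok}\le t\le T_{\rm noise}$.*

**(d) The limit.** *For every sequence $t_n$ with $ht_n\to\infty$,*
$$\sup_{t\ge t_n}|\mathrm{Err}(t)-E_n|\to0\ \text{ in probability},\qquad KE_n\Rightarrow\mathrm{Bin}\big(K,\Pi(\eta,\chi_0)\big).$$

**(e) Onset of anti-grokking.** *If $\chi_0=0$, $ht_n\to0$ and $T_{\rm noise}/t_n\to a\in[0,1]$, then*
$$2K\,\mathrm{Err}(t_n)\Rightarrow\mathrm{Bin}\Big(K,\ \frac{\eta(1-a)}{1-\eta-\eta a}\Big).$$

**Proposition 3.2.** *Define $z_\eta>0$ by $2\Phi(z_\eta)-1=\sqrt{(1-2\eta)/(1-\eta)}$. For every $\chi\ge0$,*
$$0<\Pi(\eta,\chi)\le2\Phi\Big(-z_\eta\frac{1+e^{\chi/(1-\eta)}}2\Big)\le\frac\eta{1-\eta}.$$
*Moreover $\Pi(\eta,0)=(4-\frac{16}3\log2)\eta+O(\eta^2)$ as $\eta\downarrow0$, and $\Pi(\eta,0)\uparrow1/2$ as $\eta\uparrow1/2$.*

For XOR, the final error is $0$, $1/2$ or $1$ with probabilities $(1-\Pi)^2$, $2\Pi(1-\Pi)$ and $\Pi^2$. A network can therefore go from almost always right to almost always wrong without a training mistake. For large $K$, some pair is lost with probability close to one, and the final error concentrates at $\Pi$.

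When $\chi_0=0$, the mean error takes the values $\frac12$, $0$, $\frac{\eta}{2(1-\eta)}$ and $\Pi(\eta,0)$ on successive time scales. As $\chi$ grows, $T_{\rm grok}$ grows like $e^{\chi/(1-\eta)}/h$. Proposition 3.2 gives $\Pi\le\exp(-c(hT_{\rm grok})^2)$, with $c$ depending only on $\eta$. Grokking that is delayed by a larger initialization is thus more likely to last.

The step size also matters. Take data and width satisfying both our assumptions and those of [Xu+23], with their largest allowed $\alpha$ and $\omega$. Their Theorem 3.1 gives vanishing error at step $\lfloor\sqrt n\rfloor$. Now keep $\omega$ and the product $\alpha t$ fixed, and reduce $\alpha$ until (A4) holds. Part (e) applies with $a=0$, and the mean error tends to $\eta/(2(1-\eta))$.

Parts (c)–(e) follow from one formula for the output. Let $\Lambda=F^{-1}$ on $[0,\infty)$. With $q=q_\theta(z)$, define
$$I_\theta(N,t)=\int_0^{h(t-T_\theta)_+}\Lambda'\Big(\frac{hT_\theta}4+Ns\Big)ds,\qquad H_\theta(z,t)=\theta q\Big[I_\theta\Big(\frac{1+q}4,t\Big)-\frac12I_\theta\Big(\frac{2-q}4,t\Big)\Big].$$
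Call a sequence of assignments $(\bar x_i,y_i)_{i\le n}$ *regular* if every normalized count $(|S_{k,y,u}|-\theta n/(2K))/\sqrt n$ has a finite limit.

**Theorem 3.3.** *Assume (A1)–(A6) and condition on a regular sequence of assignments. With probability $1-o(1)$, the following holds for each cluster $u\mu_k$. For all $x$ outside a set of $N(u\mu_k,I_p)$-measure $o(1)$, and simultaneously for all $t\ge T_{\rm grok}$,*
$$\tilde y_kf(x;W^t)=\frac{n\|\mu\|^2}{4Kp}\Big[H_{1-\eta}(uZ_k,t)-H_\eta(uZ_k',t)+o(1)\,\Lambda(ht)\Big].$$

The first term is learned from the clean labels and the second from the flipped ones. If all imbalances vanish, then $H_\theta=\frac\theta4I_\theta(\frac38,t)$ and the first term always dominates. Anti-grokking is therefore caused by ordinary sampling fluctuations.

## 4 Proof Sketch

This section states the lemmas, and the appendix proves them. We assume (A1)–(A6) and condition on a regular sequence of assignments. Constants may depend on $K,\eta,\chi_0,C_0$ and the limits of the normalized counts. Put
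$$\sigma=\omega\sqrt p,\qquad L=\frac p{n\|\mu\|^2},\qquad\gamma=\frac{\alpha\|\mu\|^2}{\sigma\sqrt m},\qquad\kappa=\sigma\sqrt m\,L,\qquad\delta=n^{-0.505}.$$
Then $L\ge n$, $\gamma\le1/n$, $h=\kappa\gamma$ and $\chi=\frac{K\sqrt{2\pi}}4\kappa\log n$. In particular, $\kappa=O(1/\log n)$. Let $B$ be a sufficiently large constant times $\sqrt{\log n}$.

Write $z_{ij}^t=\langle w_j^t,x_i\rangle/\sigma$. The pair $(i,j)$ is *active* at time $t$ if $z_{ij}^t>0$, and it is *matched* if $y_i=s_j$. Define
$$\rho_{ij}^t=\gamma\sum_{r<t}g_i^r\,\mathbb I(z_{ij}^r>0),\qquad N_i^t=\frac1m\#\{j:s_j=y_i,\ z_{ij}^t>0\},\qquad b_{kj}^t=\frac1n\sum_{i:\,k_i=k,\ y_i=s_j}u_i\rho_{ij}^t.$$
The quantity $b_{kj}^t$ measures the tilt of neuron $j$ toward $\mu_k$. We use the deterministic clock
$$\bar g_t=\Lambda'(ht/4),\qquad\gamma_t=\gamma\bar g_t,\qquad G_t=\sum_{r<t}\gamma_r.$$

When a group $(k,y)$ is fixed, we drop it from the notation and write $S_u$, $S=S_+\cup S_-$, $Z$ and $b_j^t$. Its neurons are $J=\{j:s_j=y\}$. We also set $\vartheta=\theta/(2K)$, $\lambda=\vartheta/\sqrt{2\pi}$ and
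$$\xi_j=\sqrt{\frac2{\vartheta n}}\sum_{i\in S}u_i\Big(\mathbb I(z_{ij}^0>0)-\frac12\Big).$$
Finally, let $\Psi=\Phi-\frac12$ and $\Gamma(a)=\mathbb E(\zeta+a)_+$, where $\zeta\sim N(0,1)$.

### 4.1 Properties of the Training Data and Random Initialization

**Lemma 4.1.** *With probability $1-o(1)$, for all $i,l\in[n]$ and $k\in[K]$:*

- **(B1)** $|\langle x_i,x_l\rangle-\langle\bar x_i,\bar x_l\rangle-p\,\mathbb I(i=l)|\le\delta\|\mu\|^2$.
- **(B2)** $|\langle x_i-\bar x_i,\mu_k\rangle|\le\delta\|\mu\|^2$.

**Lemma 4.2.** *Given data satisfying (B1), the following hold with probability $1-o(1)$, for every group and $u=\pm1$.*

- **(C1)** *For all $i,j$, we have $|z_{ij}^0|,|\xi_j|\le B$, $|\langle w_j^0,\mu_k\rangle|\le\delta\sigma$ and $|\|w_j^0\|/\sigma-1|\le\delta$. Also $\|W^0\|\le\delta\sigma\sqrt m$ and $\frac1m\sum_{j\in J}\xi_j=o(1)$.*
- **(C2)** *For each $j$, the function $\nu(a)=\frac1n\#\{i\in S_u:z_{ij}^0>-a\}$ satisfies $\nu(0)=\vartheta/2+o(1)$ and, for all $a$,*
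$$|\nu(a)-\nu(0)-\vartheta\Psi(a)|\le n^{-0.1}|\Psi(a)|+\delta.$$
- **(C3)** *For $i\in S$ and $a\in(-\infty,\infty]$,*
$$\tfrac1m\#\{j\in J:z_{ij}^0>-a\}=\tfrac12\Phi(a)+O(\delta).$$
- **(C4)** *For $i\in S$, $\beta\in[0,1]$, bounded $a$ and all $a'$,*
$$\tfrac1m\#\{j\in J:z_{ij}^0>-\beta(u\xi_j+a)_+-a'\}=\frac14+\frac{\beta(\Gamma(a)+o(1))}{2\sqrt{2\pi}}+O(\beta^2+|a'|+\delta).$$
- **(C5)** *For $i\in S$, every interval $\mathcal I$ and $a\in(-\infty,\infty]$,*
$$\tfrac1m\#\{j\in J:\xi_j\in\mathcal I,\ z_{ij}^0>-a\}=\tfrac12\mathbb P(\zeta\in\mathcal I)\Phi(a)+o(1).$$

Following [Xu+23], we speak of a *good run* when all these conditions hold. The remaining lemmas are deterministic statements about good runs.

A test point $x=u\mu_k+x^\circ$ is *typical* if $|\langle x^\circ,x_i\rangle|\le\delta\|\mu\|^2$ and $|\langle x^\circ,w_j^0\rangle|\le B\sigma$ for all $i,j$. In a good run this has probability $1-o(1)$, by (A1), (A6) and a Gaussian union bound.

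### 4.2 Proof Sketch for Theorems 3.1 and 3.3

#### 4.2.1 Fast Overfitting

A point's effect on its own preactivation exceeds the combined effect of all other points by a factor of order $L$. Matched pairs therefore stay active, while mismatched pairs are silenced at negligible cost.

**Lemma 4.3.** *The following hold for all $t\ge0$.*

*(i) A matched pair that is active stays active, and $N_i^t\ge1/5$.*

*(ii) $g_i^t=(1+O(1/n))\,\Lambda'\big(h\sum_{r<t}N_i^r\big)$, and $y_if(x_i;W^t)\ge\Lambda(ht/6)-\kappa B/n$.*

*(iii) We have $|b_{kj}^{t+1}-b_{kj}^t|\le C\gamma_t$. Let $x$ belong to the cluster $u\mu_k$, and be either a typical test point or a training point that has not activated neuron $j$ before time $t$. Then*
$$\langle w_j^t-w_j^0,x\rangle/\sigma=ub_{kj}^t+O(\delta(1+G_t)).$$

#### 4.2.2 Amplification During the Plateau

Fix a group. By Lemma 4.3, the points of $S_u$ recruited by neuron $j\in J$ are determined by the running maximum $A_{u,j}^t=\max_{r\le t}ub_j^r$. Recruitment makes the tilts grow on the scale
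$$\beta_t=\frac1\lambda\sqrt{\frac\vartheta{2n}}\ \prod_{r<t}(1+\lambda\gamma_r).$$
The loss reacts by giving more weight to the cluster with fewer active neurons. This shrinks the imbalance shared by all neurons from $Z$ to $\hat Z_t=2\bar g_tZ$, but leaves the individual terms $\xi_j$ unchanged. Let $t_0$ be the first time at which $\beta_t\ge\log^{-2}n$.

**Lemma 4.4.** *For $t\le t_0$ and $j\in J$,*
$$b_j^t=(\beta_t-\beta_0)(\xi_j+\hat Z_t)+o(\beta_t),\qquad A_{u,j}^t=(\beta_t-\beta_0)(u\xi_j+u\hat Z_t)_++o(\beta_t).$$

The difficulty is that errors are amplified by nearly $\sqrt n$. Moreover, a constant fraction of the neurons can reverse direction while keeping the points they have recruited. We control this memory with a comparison principle (Lemma A.2).

#### 4.2.3 Takeoff and Locking

Let $t_1$ be the first time at which $G_t\ge G_{t_0}+\log^{0.6}n$. Both $t_0$ and $t_1$ equal $(1+o(1))T_\theta$. Between them, almost every neuron commits to one side.

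**Lemma 4.5.** *There is a deterministic $\iota=o(1)$, with $\iota>0$, such that every neuron in $J_u=\{j\in J:u(\xi_j+\hat Z_{t_0})\ge\iota\}$ satisfies*
$$ub_j^{t_1}\ge c\log^{0.6}n,\qquad A_{-u,j}^{t_1}=o(\log^{-2}n).$$
*Moreover $|b_j^t|\le C\log^{0.6}n$ for $j\in J$ and $t\le t_1$, and $h\sum_{r<t_1}N_i^r=hT_\theta/4+o(1)$ for $i\in S$.*

The set $J_u$ holds a fraction $q=q_\theta(uZ)$ of $J$, up to $o(1)$. Its neurons fire on all of $S_u$ and on half of $S_{-u}$. Hence $N_i^t\approx(1+q)/4$ on $S_u$, and Lemma 4.3(ii) determines the loss weights. We show that these patterns persist forever.

**Lemma 4.6.** *For all $t\ge T_{\rm grok}$,*
$$\frac1m\sum_{j\in J}\phi(ub_j^t)=\frac{H_\theta(uZ,t)}{4K\kappa}+o(G_t).$$

Subtracting the flipped group from the clean group gives Theorem 3.3.

The large steps of [Xu+23] behave differently because they overshoot. After two steps, most neurons of the wrong sign fire on the flipped points of *both* opposite clusters (their Appendix A.4). These contributions nearly cancel.

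## 5 Discussion

In this model, a long period of benign overfitting does not imply that the limit of training is benign. The flipped labels are harmless while the network merely memorizes them. They become harmful when it learns their cluster structure, by the same mechanism that produced grokking. The training accuracy reveals neither transition.

Our results are asymptotic, and we give no rates of convergence. They do not cover the infinite-time limit at the large steps of [Xu+23], or the crossover between the two ranges of step size. It also remains to determine the limiting law when $\chi$ is unbounded, when the second layer is trained, and when $p$ is comparable to $n\|\mu\|^2$.

## References

- [BGJ22] G. Ben Arous, R. Gheissari, A. Jagannath. High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. arXiv:2206.04030.
- [BI26] G. Braun, M. Imaizumi. Neuron block dynamics for XOR classification with zero-margin. arXiv:2602.00172.
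- [BLLT20] P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.
- [BPD25] E. Boursier, S. Pesme, R.-A. Dragomir. A theoretical framework for grokking: Interpolation followed by Riemannian norm minimisation. arXiv:2505.20172.
- [CCBG22] Y. Cao, Z. Chen, M. Belkin, Q. Gu. Benign overfitting in two-layer convolutional neural networks. *NeurIPS*, 2022.
- [CL21] N. Chatterji, P. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *JMLR*, 2021.
- [DGL96] L. Devroye, L. Györfi, G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
- [FCB22a] S. Frei, N. Chatterji, P. Bartlett. Benign overfitting without linearity. arXiv:2202.05928.
- [FCB22b] S. Frei, N. Chatterji, P. Bartlett. Random feature amplification. arXiv:2202.07626.
- [GD26] B. M. Gning, E. Dohmatob. Statistical vignettes on the grokking phenomenon. arXiv:2610.18811.
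- [Gla24] M. Glasgow. SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity. *ICLR*, 2024.
- [GWWM22] M. Glasgow, C. Wei, M. Wootters, T. Ma. Max-margin works while large margin fails. arXiv:2206.07892.
- [Han+25] A. Han et al. On the role of label noise in the feature learning process. arXiv:2505.18909.
- [JVS23] N. Joshi, G. Vardi, N. Srebro. Noisy interpolation learning with shallow univariate ReLU networks. arXiv:2307.15396.
- [KCCG23] Y. Kou, Z. Chen, Y. Chen, Q. Gu. Benign overfitting for two-layer ReLU convolutional neural networks. arXiv:2303.04145.
- [KYS23] G. Kornowski, G. Yehudai, O. Shamir. From tempered to benign overfitting in ReLU neural networks. arXiv:2305.15141.
- [Lyu+23] K. Lyu et al. Dichotomy of early and late phase implicit biases can provably induce grokking. arXiv:2311.18817.
- [Mal+22] N. Mallinar et al. Benign, tempered, or catastrophic: A taxonomy of overfitting. arXiv:2207.06569.
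- [MZC23] X. Meng, D. Zou, Y. Cao. Benign overfitting in two-layer ReLU convolutional neural networks for XOR data. arXiv:2310.01975.
- [PM26] H. K. Prakash, C. H. Martin. Late-stage generalization collapse in grokking. arXiv:2602.02859.
- [Pow+22] A. Power et al. Grokking: Generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177.
- [Var+23] V. Varma et al. Explaining grokking through circuit efficiency. arXiv:2309.02390.
- [Xu+23] Z. Xu, Y. Wang, S. Frei, G. Vardi, W. Hu. Benign overfitting and grokking in ReLU networks for XOR cluster data. arXiv:2310.02541.
- [XVS26] M. Xu, G. Vardi, I. Safran. To grok grokking: Provable grokking in ridge regression. arXiv:2601.19791.

## A Appendix

### A.1 Additional Notation and Elementary Facts

Since $F'=1/g$, we have $\Lambda'=g\circ\Lambda$ and $1/\Lambda'(s)=2+s-\Lambda(s)$. The last expression has derivative in $[1/2,1]$. Hence $\Lambda''<0$, and for $0\le a\le1/4$,
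$$2+\frac s2\le\frac1{\Lambda'(s)}\le2+s,\qquad \Lambda'(s')=(1+O(a))\Lambda'(s)\ \text{ if }|s'-s|\le a(1+s). \tag{3}$$
Also $\Lambda(s)\sim s/2$ as $s\to0$, and $\Lambda(s)\sim\log s$ as $s\to\infty$.

Comparing sums with integrals gives, uniformly in $t$,
$$\kappa G_t=(4+o(1))\Lambda(ht/4),\qquad \log\frac{\beta_t}{\beta_0}=(1+o(1))\lambda G_t=(1+o(1))\frac{\theta\Lambda(ht/4)}{2\chi}\log n. \tag{4}$$
Since $\beta_0\asymp n^{-1/2}$, it follows that $t_0,t_1=(1+o(1))T_\theta$. It also follows that $G_t\ge c\log n$ for $t\ge T_{\rm grok}$.

For a fixed group, call $t$ *early* if $t\le2T_\theta$. At early times, $ht=O(1)$, $\gamma t=O(\log n)$ and $\gamma_t\asymp\gamma$. Moreover,
$$h\beta_t=\frac\kappa{\lambda\bar g_t}(\beta_{t+1}-\beta_t),\qquad\text{so}\qquad h\sum_{r<t}\beta_r\le C\kappa\beta_t. \tag{5}$$
Put $\delta_1=n^{-0.504}$. Then $\delta_1=o(\beta_0/\log n)$, and $\delta(1+G_t)=o(\delta_1)$ at early times.

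### A.2 Properties of the Training Data and Initial Weights

**Proof of Lemma 4.1.** Gaussian and chi-square tail bounds, with a union bound, show that all the left-hand sides are $O(\sqrt{p\log n})$ with probability $1-o(1)$. Here we use $\|\mu\|^2\le p$. By (A1), this is $o(\delta\|\mu\|^2)$. ∎

**Proof of Lemma 4.2.** Given the data, the vectors $(z_{ij}^0)_{i\le n}$ are independent over $j$, with law $\mathbb P=N(0,\Sigma)$ and $\Sigma_{il}=\langle x_i,x_l\rangle/p$. By (B1) and (A2), $\|\Sigma-I\|_F\le2/n$. For $\mathbb Q=N(0,I_n)$,
$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2=\det\big(I-(\Sigma-I)^2\big)^{-1/2}=1+O(n^{-2}).$$
By Cauchy–Schwarz, every event $\mathcal E$ concerning one neuron satisfies
$$\mathbb P(\mathcal E)\le\sqrt{2\mathbb Q(\mathcal E)},\qquad|\mathbb P(\mathcal E)-\mathbb Q(\mathcal E)|=O(1/n). \tag{6}$$

*(C1).* The bound on $\xi_j$ follows from Hoeffding's inequality under $\mathbb Q$, (6) and a union bound. Under $\mathbb P$, the variable $\xi_j$ is centered, and (6) shows that its variance is bounded. Chebyshev's inequality then controls its average. The other claims are standard Gaussian bounds, including $\|W^0\|\le2\omega(\sqrt p+\sqrt m)$.

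*(C2).* Under $\mathbb Q$, the count $n|\nu(a)-\nu(0)|$ has law $\mathrm{Bin}(|S_u|,|\Psi(a)|)$, where $|S_u|=\vartheta n+O(\sqrt n)$. By Bernstein's inequality, it differs from its mean by more than $\frac12(n^{0.9}|\Psi(a)|+n\delta)$ with probability at most $2\exp(-cn^{0.39})$.

Apply (6) and take a union bound over $j$ and over the grid $\{a:n\Psi(a)\in\mathbb Z\}\cup\{\pm\infty\}$. Monotonicity extends the bound to all $a$ at a cost of $O(1/n)$. The claim about $\nu(0)$ follows in the same way from Hoeffding's inequality.

*(C3)–(C5).* For a class of sets of VC dimension $V$ and $m$ i.i.d. observations, some empirical frequency differs from its probability by more than $e$ with probability at most $8(m+1)^V\exp(-me^2/32)$ [DGL96, Chapters 12–13].

Fix $i$ and apply this with $e=\delta$ to the triples $(s_j,\xi_j,z_{ij}^0)$. Use the sets $\{y\}\times R$, where $R$ is a Boolean combination of three half-planes. Since $m\delta^2\ge n^{0.01}$, we may take a union bound over $i$. By (6), each frequency in (C3)–(C5) is then half the corresponding $\mathbb Q$-probability, up to $O(\delta)$. This gives (C3).

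Under $\mathbb Q$, removing the $i$th summand from $\xi_j$ changes it by $O(n^{-1/2})$. The resulting variable $\xi'$ is independent of $z_{ij}^0$, has bounded variance, and converges in law to $N(0,1)$. This gives (C5). For (C4), use in addition
$$\mathbb E\,\Phi\big(\beta(u\xi'+a)_++a'\big)=\frac12+\frac\beta{\sqrt{2\pi}}\mathbb E(u\xi'+a)_++O(\beta^2+|a'|)$$
and $\mathbb E(u\xi'+a)_+=\Gamma(a)+o(1)$. ∎

### A.3 Trajectory Analysis of the Neurons

#### A.3.1 Proof of Lemma 4.3

Let $g_{\max}^t=\max_ig_i^t$. By (1) and (B1),
$$z_{ij}^{t+1}-z_{ij}^t=\gamma L\,s_jy_i\,g_i^t\,\mathbb I(z_{ij}^t>0)+e_{ij}^t,\qquad|e_{ij}^t|\le2\gamma g_{\max}^t. \tag{7}$$
We prove (i), (ii) and $g_{\max}^t\le11\min_ig_i^t$ by induction. Suppose the last bound holds before time $t$.

Since $L\ge n$, the preactivation of an active pair moves in the direction $s_jy_i$ at each of those steps. With (C3), this gives (i) up to time $t$. A mismatched preactivation decreases when positive, and otherwise rises by at most $2\gamma$. It therefore stays below $B$.

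Define $M_i^r=\frac\kappa{Lm}\sum_{j:s_j=y_i}\phi(z_{ij}^r)$. For $r\le t$,
$$0\le M_i^r-y_if(x_i;W^r)\le\kappa B/L\le1/n,\qquad 0\le M_i^0\le1/n.$$
Since $\log g$ is 1-Lipschitz, $g_i^r=(1+O(1/n))g(M_i^r)$. Summing (7) over the matched neurons gives, for $r<t$,
$$M_i^{r+1}-M_i^r=h\big(N_i^r+O(1/n)\big)g(M_i^r)\in[0,1/n].$$
By the mean value theorem and $F'=1/g$, we get $F(M_i^{r+1})-F(M_i^r)=h(N_i^r+O(1/n))$. Thus
$$F(M_i^t)=h\sum_{r<t}N_i^r+O\Big(\frac{1+ht}n\Big),\qquad F(M_i^t)\ge\frac{ht}6.$$
Part (ii) follows from $g(M)=\Lambda'(F(M))$ and (3). Since $N_i^r\in[1/5,1]$, (3) also bounds the ratio of any two weights at time $t$ by
$$(1+O(1/n))\frac{2+ht}{2+ht/10}\le11.$$
This closes the induction.

For (iii), part (ii) and (3) give $g_i^t\le C\bar g_t$. Hence $\rho_{ij}^t\le CG_t$ and $|b_{kj}^{t+1}-b_{kj}^t|\le C\gamma_t$.

Suppose a mismatched pair was last active at time $r<t$. Summing (7) gives $0<z_{ij}^r\le B-L\rho_{ij}^r+CG_r$. Every mismatched pair therefore satisfies
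$$\rho_{ij}^t\le\gamma+(B+CG_t)/L\le\delta(1+G_t).$$
Finally, (1) gives
$$\frac{\langle w_j^t-w_j^0,x\rangle}\sigma=\frac1n\sum_l s_jy_l\,\rho_{lj}^t\frac{\langle x_l,x\rangle}{\|\mu\|^2}.$$
For the points $x$ in (iii), every term with $\rho_{lj}^t\ne0$ has $\langle x_l,x\rangle/\|\mu\|^2=uu_l\mathbb I(k_l=k)+O(\delta)$. The matched terms contribute $ub_{kj}^t+O(\delta G_t)$. The mismatched terms contribute $O(\delta(1+G_t))$. ∎

#### A.3.2 The Early Dynamics

Fix a group for the rest of Section A.3, and let $t$ be early. By Lemma 4.3(i) and (iii), for $i\in S_u$ and $j\in J$,
$$\mathbb I(z_{ij}^0>-A_{u,j}^t+\delta_1)\le\mathbb I(z_{ij}^t>0)\le\mathbb I(z_{ij}^0>-A_{u,j}^t-\delta_1). \tag{8}$$
Define $\Delta_i^t=g_i^t/\bar g_t-1$ and $v_i^t=h\sum_{r<t}(N_i^r-\frac14)$. By Lemma 4.3(ii) and Taylor's theorem,
$$\Delta_i^t=\frac{\Lambda''}{\Lambda'}\Big(\frac{ht}4\Big)v_i^t+O\big((v_i^t)^2+1/n\big). \tag{9}$$
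Put $A_j^t=\max_uA_{u,j}^t$, $\bar A^t=\max_{j\in J}A_j^t$, and
$$D_j=\frac1n\sum_{i\in S}u_i\mathbb I(z_{ij}^0>0)=\lambda\beta_0(\xi_j+Z),\qquad R_j^t=\frac1n\sum_{i\in S}u_i\Delta_i^t\,\mathbb I(z_{ij}^t>0).$$
The definition of $b_j^t$, together with (8) and (C2), gives
$$b_j^{t+1}-b_j^t=\gamma_t\Big[D_j+\vartheta\Psi(A_{+,j}^t)-\vartheta\Psi(A_{-,j}^t)+R_j^t+O\big(n^{-0.1}\Psi(A_j^t)+\delta_1\big)\Big]. \tag{10}$$

**Lemma A.1.** *At early times, $\bar A^t\le CB\beta_t$, and $|v_i^t|+|\Delta_i^t|\le C\beta_t/\sqrt{\log n}$ for $i\in S$.*

*Proof.* By (8) and (C3), $|N_i^r-\frac14|\le C(\bar A^r+\delta_1)$. Since $v_i^t=O(1)$, (9) yields
$$|v_i^t|+|\Delta_i^t|\le Ch\sum_{r<t}\bar A^r+C\delta_1. \tag{11}$$
Let $Y^t=\bar A^t+2B\beta_0$. We have $|D_j|+C\delta_1\le2\lambda B\beta_0$, and $0\le\vartheta\Psi(a)\le\lambda a$ for $a\ge0$. So (10) implies
$$Y^{t+1}\le(1+\lambda\gamma_t)Y^t+C\gamma\Big(n^{-0.1}Y^t+h\sum_{r<t}Y^r\Big).$$
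By (5), the quantity $\max_{r\le t}Y^r/\beta_r$ grows by a factor of at most $1+C\gamma/\log n$ per step. Since $\gamma t=O(\log n)$, it stays below $CB$. Substituting into (11) and using $\kappa B=O(1/\sqrt{\log n})$ finishes the proof. ∎

The next lemma shows that the memory in (10) has little effect under a monotone force.

**Lemma A.2.** *Let $U_t$ have constant sign, with $|U_t|$ nondecreasing and $|U_t|\le\varrho\beta_t$. Let $D\in\mathbb R$, $X^0=0$, and*
$$X^{t+1}=X^t+\gamma_t\Big[D+\lambda\big(\max_{r\le t}X^r+\min_{r\le t}X^r\big)+U_t\Big]. \tag{12}$$
*Then*
$$\Big|\frac{X^t+D/\lambda}{\beta_t}-\frac D{\lambda\beta_0}-\sum_{r<t}\frac{\gamma_rU_r}{\beta_{r+1}}\Big|\le\frac\varrho\lambda.$$
*A sequence that starts at zero and satisfies (12) with $\le$ stays below $X$. With $\ge$, it stays above $X$.*

*Proof.* The right side of (12) is nondecreasing in each of $X^0,\dots,X^t$. The comparison statement follows by induction.

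After changing signs, assume $U_t\le0$. Put $e^t=\max_{r\le t}X^r+\min_{r\le t}X^r-X^t$. Then
$$X^{t+1}+D/\lambda=(1+\lambda\gamma_t)(X^t+D/\lambda)+\gamma_t(U_t+\lambda e^t).$$
The expression to be bounded is therefore $\sum_{r<t}e^r(1/\beta_r-1/\beta_{r+1})$.

Let $t_*$ be the first time at which the bracket in (12) is nonpositive. Up to $t_*$, the sequence increases and $e^t=0$. If there is no such time, we are done.

From $t_*$ on, the maximum is frozen, while the minimum and $U_t$ are nonincreasing. By induction, the bracket stays nonpositive. Hence $e^t=X^{t_*}-(X^t)_+\in[0,X^{t_*}]$, and the sum lies in $[0,X^{t_*}/\beta_{t_*}]$.

If $t_*=0$, this is zero. Otherwise $D>0$, and the definition of $t_*$ gives $\lambda X^{t_*}\le|U_{t_*}|\le\varrho\beta_{t_*}$. ∎

#### A.3.3 Proof of Lemma 4.4

Fix a small constant $\varepsilon>0$ and put $\varepsilon_t=\varepsilon\exp(C_1\gamma t/\log n)$. The constant $C_1$ is chosen below, independently of $\varepsilon$. We prove by induction that, for large $n$ and all $t\le t_0$,
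$$|b_j^t-(\beta_t-\beta_0)(\xi_j+\hat Z_t)|\le\varepsilon_t\beta_t\qquad\text{for all }j\in J. \tag{13}$$
Since $\varepsilon_{t_0}\le C\varepsilon$ and $\varepsilon$ is arbitrary, (13) and (14) below imply the lemma. The case $t=0$ is trivial. Assume (13) up to time $t<t_0$.

*Step 1: running maxima.* For $r'\le r\le t$, (5) gives
$$\beta_{r'}|\hat Z_r-\hat Z_{r'}|\le Ch(r-r')\beta_{r'}\le C\kappa\beta_r.$$
So in (13) at time $r'$ we may replace $\hat Z_{r'}$ by $\hat Z_r$. Maximizing over $r'$ yields
$$A_{u,j}^r=(\beta_r-\beta_0)(u\xi_j+u\hat Z_r)_++O(\varepsilon_r\beta_r). \tag{14}$$

*Step 2: feedback from the loss.* By (8), (14) and (C4), for $i\in S_u$,
$$N_i^r-\frac14=\frac{(\beta_r-\beta_0)\Gamma(u\hat Z_r)}{2\sqrt{2\pi}}+O(\varepsilon_r\beta_r).$$
The sequence $\Gamma(u\hat Z_r)/\bar g_r$ is bounded and has increments $O(h)$. Summation by parts, using (5), gives
$$h\sum_{r<t}\beta_r\Gamma(u\hat Z_r)=\frac{\kappa\,\Gamma(u\hat Z_t)}{\lambda\bar g_t}\beta_t+O(\kappa^2\beta_t+\kappa\beta_0).$$
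The terms involving $\beta_0$ are bounded using
$$ht\beta_0\le C\kappa\beta_0\log(\beta_t/\beta_0)\le C\kappa\sqrt{\beta_0\beta_t}\le C(\kappa^{3/2}\beta_t+\kappa^{1/2}\beta_0).$$
Write $\mathsf e_t$ for any quantity of the form $O(\varepsilon_t\beta_t/\log n)+o(\beta_0)$. We have shown that
$$v_i^t=\frac{\kappa\,\Gamma(u\hat Z_t)}{2\vartheta\bar g_t}\beta_t+\mathsf e_t.$$

By Lemma A.1 and $\beta_t\le\log^{-2}n$, the quantities $(v_i^t)^2$, $(\bar A^t)^3$, $n^{-0.1}\bar A^t$ and $\delta_1$ are all of type $\mathsf e_t$. By (8) and (C2), each neuron in $J$ is active on $(\vartheta/2+o(1))n$ points of each $S_u$. Now (9) and the identity $\Gamma(a)-\Gamma(-a)=a$ give
$$R_j^t=\frac{\kappa Z}2\,\frac{\Lambda''}{\Lambda'}\Big(\frac{ht}4\Big)\beta_t+\mathsf e_t.$$
Let $a_0=\lim\kappa Z\log n$, which exists by (A5) and regularity. Since $\vartheta\Psi(a)=\lambda a+O(a^3)$, equation (10) becomes
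$$b_j^{t+1}-b_j^t=\gamma_t\Big[D_j+\lambda\big(\max_{r\le t}b_j^r+\min_{r\le t}b_j^r\big)+\frac{a_0\beta_t}{2\log n}\frac{\Lambda''}{\Lambda'}\Big(\frac{ht}4\Big)+\mathsf e_t\Big]. \tag{15}$$
The same equation holds at all earlier times. The constant implicit in $\mathsf e_t$ does not depend on $\varepsilon$ or $C_1$, because we used only that $\varepsilon_r$ is nondecreasing and bounded below. Take $C_1$ to be this constant.

*Step 3: comparison.* Define
$$U_r^\pm=\frac{\beta_r}{\log n}\Big[\frac{a_0}2\frac{\Lambda''}{\Lambda'}\Big(\frac{hr}4\Big)\pm C_1\varepsilon_r\Big].$$
For $r\le t_0$, these sequences satisfy the hypotheses of Lemma A.2 with $\varrho=O(1/\log n)$. This is immediate if $a_0=0$. If $a_0\ne0$ and $\varepsilon$ is small, the bracket is bounded away from zero. It changes by $O(\gamma/\log n)$ per step, whereas $\beta_{r+1}/\beta_r\ge1+c\gamma$. So $|U_r^\pm|$ increases.

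By (15), up to time $t+1$ the sequence $b_j$ lies between the solutions of (12) with forces $U^\pm$ and $D=D_j\pm o(\beta_0)$. Comparing a sum with an integral gives
$$\sum_{r\le t}\frac{\gamma_r\beta_r}{\beta_{r+1}}\frac{a_0}{2\log n}\frac{\Lambda''}{\Lambda'}\Big(\frac{hr}4\Big)=\frac{hZ}2\sum_{r\le t}\Lambda''\Big(\frac{hr}4\Big)+o(1)=\hat Z_{t+1}-Z+o(1).$$
Since $\gamma_r\le\gamma/2$, we also have $\sum_{r\le t}\gamma_rC_1\varepsilon_r/\log n\le\varepsilon_{t+1}/2$. Lemma A.2 therefore yields
$$\Big|\frac{b_j^{t+1}+\beta_0(\xi_j+Z)}{\beta_{t+1}}-(\xi_j+\hat Z_{t+1})\Big|\le\frac{\varepsilon_{t+1}}2+o(1).$$
As $\beta_0|\hat Z_{t+1}-Z|\le C\kappa\beta_{t+1}$, this proves (13) at time $t+1$. ∎

#### A.3.4 Proof of Lemma 4.5

Let $\varepsilon'=o(1)$ bound the errors in Lemma 4.4 divided by $\beta_t$, and put $\iota=\max\{\sqrt{\varepsilon'},2\log^{-0.1}n\}$. For $j\in J_u$,
$$\beta_{t_0}\log^{-0.1}n\le\tfrac\iota2\beta_{t_0}\le ub_j^{t_0}=o(1),\qquad A_{-u,j}^{t_0}\le\varepsilon'\beta_{t_0}.$$
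In particular, $A_{-u,j}^{t_0}+|D_j|+\delta_1=o(ub_j^{t_0})$.

As long as $ub_j$ has not decreased since $t_0$, the maximum $A_{-u,j}$ is frozen. Then (10) gives
$$u(b_j^{t+1}-b_j^t)\ge\gamma_t\Big[(1-o(1))\vartheta\Psi(ub_j^t)-\max_{i\in S}|\Delta_i^t|\Big]. \tag{16}$$

First consider the times $t\ge t_0$ with $\beta_t\le1$. Let
$$\ell_t=\beta_{t_0}^{0.1}\,\beta_t^{0.9}\log^{-0.1}n,\qquad\text{so that}\qquad\beta_t\log^{-0.3}n\le\ell_t=o(1).$$
We have $ub_j^{t_0}\ge\ell_{t_0}$, and Lemma A.1 gives $\max_i|\Delta_i^t|=o(\ell_t)$. If $ub_j^t\ge\ell_t$, the right side of (16) is at least $0.9\lambda\gamma_t\ell_t\ge\ell_{t+1}-\ell_t$. By induction, $ub_j$ increases and stays above $\ell_t$. When $\beta_t$ first exceeds $1$, we have $ub_j^t\ge\log^{-0.3}n$ and $G_t-G_{t_0}=O(\log\log n)$.

Next, for all $t_0\le t\le t_1$,
$$|v_i^t|\le|v_i^{t_0}|+h(t-t_0)\le C\log^{-0.4}n. \tag{17}$$
By (9), the same bound holds for $\Delta_i^t$. During the remaining steps up to $t_1$, the right side of (16) is therefore at least $c\gamma_t\min\{1,ub_j^t\}$. The tilt reaches $1$ after a further $O(\log\log n)$ units of the clock $G$. It reaches $c\log^{0.6}n$ by time $t_1$. Throughout, $A_{-u,j}$ keeps its value $o(\log^{-2}n)$.

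For every $j\in J$ and $t\le t_1$, Lemmas A.1 and 4.3(iii) give
$$|b_j^t|\le\bar A^{t_0}+C(G_{t_1}-G_{t_0})\le C\log^{0.6}n.$$
The last claim of the lemma follows from (17) and $ht_1=hT_\theta+o(1)$. ∎

#### A.3.5 Proof of Lemma 4.6

Write $q_u=q_\theta(uZ)$ and $N_u=(1+q_u)/4$. Then $q_++q_-=1$, so $N_{-u}=(2-q_u)/4$. Both $q_u$ stay bounded away from $0$ and $1$. Since $\hat Z_{t_0}=2Z/(1+e^{\chi/\theta})+o(1)$, (C5) gives $|J_u|/m=q_u/2+o(1)$.

For $t\ge t_1$, let
$$\tilde I(N,t)=\int_0^{h(t-t_1)}\Lambda'(hT_\theta/4+Ns)\,ds.$$
This is nonincreasing in $N$, while $N\tilde I(N,t)$ is nondecreasing in $N$. Hence
$$\tilde I(N_{-u},t)\le\max\{1,N_u/N_{-u}\}\,\tilde I(N_u,t).$$
The ratio $N_u/N_{-u}=(1+q_u)/(2-q_u)$ is at most $2-c$. With (3), we obtain
$$\tilde I(N_u,t)-\tfrac12\tilde I(N_{-u},t)\ge c\,\tilde I(N_u,t)\ge c_2\,\kappa(G_t-G_{t_1}) \tag{18}$$
for a constant $c_2>0$. The first inequality holds for $I_\theta$ by the same argument.

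We claim that for all $t\ge t_1$, both signs $u$ and all $j\in J_u$,
$$ub_j^t\ge ub_j^{t_1}+\tfrac12c_2\vartheta\,(G_t-G_{t_1}). \tag{19}$$
This is trivial at $t_1$. Suppose it holds at all times $r\in[t_1,t]$. By Lemma 4.5, $ub_j^r$ then exceeds $B$ plus the error term of Lemma 4.3(iii). Consequently, at each such time, a neuron $j\in J_u$ is:

- active on all of $S_u$;
- active on each $i\in S_{-u}$ with $z_{ij}^0>0$;
- inactive on each $i\in S_{-u}$ with $z_{ij}^0\le-\log^{-2}n$.

The last item also uses $A_{-u,j}^{t_1}=o(\log^{-2}n)$, which rules out activation before $t_1$.

By (C2), such a neuron is active on $(\vartheta/2+o(1))n$ points of $S_{-u}$. By (C5), every $i\in S_u$ satisfies
$$N_i^r=\tfrac12q_u+\tfrac14q_{-u}+o(1)=N_u+o(1).$$
Lemma 4.3(ii), Lemma 4.5 and (3) now give
$$g_i^r=(1+o(1))\,\Lambda'\big(hT_\theta/4+N_uh(r-t_1)\big)\qquad(i\in S_u).$$
These errors are uniform in $r$. Summing the increments of $b_j$ yields
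$$u(b_j^{t+1}-b_j^{t_1})=\frac\vartheta\kappa\Big[\tilde I(N_u,t+1)-\tfrac12\tilde I(N_{-u},t+1)\Big]+o(G_{t+1}-G_{t_1}). \tag{20}$$
By (18), this proves (19) at time $t+1$. So (19) and (20) hold for all $t\ge t_1$.

Now let $t\ge T_{\rm grok}$, so that $G_t\ge c\log n$. Note that $h|t_1-T_\theta|=o(\chi)=o(\kappa\log n)$.

If $t\le t_1$, both the average in the lemma and $H_\theta(uZ,t)/\kappa$ are $o(\log n)$, and we are done.

If $t>t_1$, replacing $\tilde I$ by $I_\theta$ and dropping $b_j^{t_1}$ in (20) costs $o(\log n)$. The neurons of $J_{-u}$ contribute zero to the average. The $o(m)$ neurons of $J$ outside $J_+\cup J_-$ contribute $o(G_t)$, by Lemma 4.3(iii). The neurons of $J_u$ contribute
$$\frac{q_u\vartheta}{2\kappa}\Big[I_\theta(N_u,t)-\tfrac12I_\theta(N_{-u},t)\Big]+o(G_t)=\frac{H_\theta(uZ,t)}{4K\kappa}+o(G_t).\qquad∎$$

### A.4 Proofs of the Main Results

#### A.4.1 Proof of Theorem 3.3

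Consider a good run and a typical point $x$ of the cluster $u\mu_k$. By (C1), $|\langle w_j^0,x\rangle|\le2B\sigma$. Lemma 4.3(iii) gives
$$f(x;W^t)=\frac\kappa L\Big[\frac1m\sum_js_j\phi(ub_{kj}^t)+O\big(B+\delta(1+G_t)\big)\Big].$$
For $t\ge T_{\rm grok}$, the error term is $o(G_t)$. Apply Lemma 4.6 to the groups $(k,\tilde y_k)$ and $(k,-\tilde y_k)$, and use $\kappa G_t=O(\Lambda(ht))$ from (4). ∎

#### A.4.2 Proof of Theorem 3.1

The vector of normalized counts converges in distribution. By Skorokhod's representation theorem, we may realize the counts so that it converges almost surely. The assignments are then almost surely regular, and the imbalances converge to independent standard normals.

By dominated convergence, it suffices to argue for a fixed regular sequence and a good run. We may discard a null set of limiting imbalances. We therefore assume that each $Z_k$ has a nonzero limit, and that the comparisons below have no ties in the limit.

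**(a)** Since $F(z)\ge2z$, every $t\ge T_{\rm grok}/n$ has $ht\ge8\chi/n$. Hence
$$\Lambda(ht/6)\ge c\,\kappa\log n/n>\kappa B/n.$$
Lemma 4.3(ii) shows that all margins are positive, and that they tend to infinity as $t\to\infty$.

**(b)** Let $\tau T_{\rm grok}\le t\le(1-\tau)T_{\rm grok}$. Write $\beta_t$ and $\beta_t'$ for the scales of the clean and flipped groups. By (4), for some $c>0$ depending on $\tau$,
$$n^{-1/2+c}\le\beta_t\le n^{-c},\qquad\beta_t'\le n^{-c}\beta_t.$$
Thus Lemma 4.4 applies to every group. For a typical point $x=u\mu_k+x^\circ$, Lemma 4.3(iii) and (C1) give
$$\frac{f(x;W^t)}{\sigma\sqrt m}=V(x^\circ)+O(\delta_1),\qquad V(x^\circ)=\frac1m\sum_js_j\,\phi\Big(\frac{\langle w_j^0,x^\circ\rangle}\sigma+ub_{kj}^t\Big).$$
The function $V$ is Lipschitz with constant $\|W^0\|/(\sigma\sqrt m)\le\delta$. By the Gaussian Poincaré inequality, its variance is at most $\delta^2=o(\beta_t^2)$.

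We have $\Gamma(a)=\Gamma(0)+a/2+O(a^2)$, and $\frac1m\sum_js_j=O(\delta)$ by (C3). With (C1) and Lemma 4.4, this gives
$$\mathbb EV=\frac1m\sum_js_j\Gamma(ub_{kj}^t)+O(\delta)=\frac{\tilde y_ku\,\beta_t}4\big(2\bar g_tZ_k+o(1)\big).$$
By Chebyshev's inequality, $\tilde y_kf(x;W^t)$ has the sign of $uZ_k$ with probability $1-o(1)$, uniformly in $t$. Exactly one cluster of each pair is classified correctly, so $\mathrm{Err}(t)=1/2+o(1)$.

**(c)** For $(1+\tau)T_{\rm grok}\le t\le T_{\rm noise}$, we have $H_\eta=0$ and $ht=O(1)$. The first inequality of (18), applied to $I_{1-\eta}$, gives
$$H_{1-\eta}(uZ_k,t)\ge ch(t-T_{\rm grok})\ge c\tau\Lambda(ht).$$
Theorem 3.3 gives the claim.

**(d)** If $ht_n\to\infty$, then uniformly over $t\ge t_n$ and $N\in[1/4,1/2]$,
$$I_\theta(N,t)=\frac{\Lambda\big(hT_\theta/4+Nh(t-T_\theta)\big)-\chi/\theta}N=\frac{1+o(1)}N\Lambda(ht).$$
We have $q\big(\frac4{1+q}-\frac2{2-q}\big)=6\psi(q)$ and $\psi(q)=\psi(1-q)$. For both signs $u$, the bracket in Theorem 3.3 therefore equals
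$$6\Lambda(ht)\Big[(1-\eta)\psi\big(q_{1-\eta}(Z_k)\big)-\eta\,\psi\big(q_\eta(Z_k')\big)+o(1)\Big].$$
So both clusters of a lost pair are misclassified, and all other clusters are classified correctly, up to sets of measure $o(1)$. The binomial law follows from the independence of the limiting imbalances.

**(e)** Since $\chi\to0$, we have $\theta T_\theta\sim8\chi/h\sim\eta T_{\rm noise}$. Since $ht_n\to0$, the integrand of $I_\theta$ is $1/2+o(1)$. Thus
$$H_\theta(z,t_n)=\frac{ht_n}4\big[\Phi(z)(\theta-\eta a)+o(1)\big].$$
Put $\varrho=\eta(1-a)/(1-\eta-\eta a)<1$. Let $q,q'$ be the limits of $\Phi(Z_k),\Phi(Z_k')$, which are independent and uniform on $[0,1]$.

By Theorem 3.3, the cluster $\mu_k$ is misclassified exactly when $q<\varrho q'$. The cluster $-\mu_k$ is misclassified exactly when $1-q<\varrho(1-q')$. Each event has probability $\varrho/2$. They are disjoint, since adding the two inequalities would give $1<\varrho$. Independently over $k$, each pair thus contributes error $1/(2K)$ with probability $\varrho$, and zero otherwise. ∎

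#### A.4.3 Proof of Proposition 3.2

The left side of (2) tends to zero as $|Z_k|\to\infty$, and the right side is positive. Hence $\Pi>0$.

With $v=q(1-q)$, we have $\psi(q)=v/(2+v)$, so $4v/9\le\psi(q)\le1/9$. For $q=q_{1-\eta}(Z_k)$, inequality (2) therefore implies
$$(2q-1)^2=1-4v>\frac{1-2\eta}{1-\eta}.$$
Equivalently, $2|Z_k|/(1+e^{\chi/(1-\eta)})>z_\eta$. This gives the first upper bound. That bound is at most $2\Phi(-z_\eta)=1-\sqrt{1-\eta/(1-\eta)}\le\eta/(1-\eta)$.

For $\chi=0$, the two arguments $q,q'$ of $\psi$ in (2) are independent and uniform on $[0,1]$. Monotonicity in $\eta$ is then clear, and the limit $1/2$ follows by symmetry. For $0\le a\le1/9$,
$$\mathbb P(\psi(q)<a)=1-\sqrt{\frac{1-9a}{1-a}}=4a+O(a^2).$$
Take $a=\eta\psi(q')/(1-\eta)$ and average over $q'$. The expansion of $\Pi(\eta,0)$ follows from
$$\mathbb E\,\psi(q')=1-\int_0^1\frac{2\,dq}{(1+q)(2-q)}=1-\frac43\log2.\qquad∎$$
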